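\documentclass{amsart}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[text={440pt,575pt},headheight=9pt,centering]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[thm]{Remark}
\newtheorem{defn}[thm]{Definition}
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bPhi}{\overline{\Phi}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title[Limits of diagonal optimality conditions]{Limits of diagonal optimality conditions in multiple linear regression with correlated random coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study approximate $D$-optimal designs for linear regression on the hypercube with random coefficients and one observation per unit. Let $\rho<1$ be the multiple correlation of the intercept with the slopes, and let $\kappa=(1-\rho^2)^{-1/2}$. The diagonal optimality conditions known for equi-correlated slopes yield an upper bound on the $D$-criterion for general dispersion matrices. We show that its worst-case error factor, over all dimensions, is of exact order $\kappa/(1+\log\kappa)$, and that no polynomial-time method improves this order unless $\mathrm{P}=\mathrm{NP}$. For $\rho=0$ and arbitrarily correlated slopes, a design with an explicit information matrix has efficiency at least $e^{-1/e}\approx0.692$, and this constant is sharp for that design.
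\end{abstract}

\maketitle

\section{Introduction}

When each unit of a population has its own regression coefficients and is observed only once, the variance of the response depends on the experimental setting. A good design must then take the dispersion matrix of the coefficients into account. For linear regression on the hypercube $[-1,1]^K$, Gra{\ss}hoff, Doebler, Holling and Schwabe \cite{GDHS} found $D$-optimal designs for uncorrelated coefficients. Gra{\ss}hoff, Holling, R\"ottger and Schwabe \cite{GHRS} went on to homoscedastic, equi-correlated slopes that are uncorrelated with the intercept. Their optimality conditions share one feature: the matrix of the quadratic form in the equivalence theorem is diagonal. Such conditions use only one property of the hypercube, namely that the first diagonal entry of an information matrix is the largest. This property gives an upper bound on the $D$-criterion for every dispersion matrix, which we call the \emph{diagonal bound}. We determine how far this bound reaches when both structural assumptions are dropped, and how much any other tractable method could gain over it.

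Relaxations of this type are familiar from enclosing ellipsoids, see \cite[Section~3.7]{BEFB} and the refinements in \cite{MH}. For maximizing a quadratic form, Nemirovski, Roos and Terlaky \cite{NRT} showed that they lose at most a factor logarithmic in the number of constraints. Our bounds concern the determinant and do not depend on $K$. For fixed effects models with exponentially many settings, Pillai et al.\ \cite{Pillai} give approximation guarantees for local search and show that its search step is hard in second-order models. Our hardness result concerns the design problem itself. The main tools taken from elsewhere are a theorem of Ball and Prodromou \cite{BP} on sections of the cube, H{\aa}stad's theorem on linear equations \cite{Hastad}, and the idea of forming direct sums of such systems, which is due to Chan \cite{Chan}.

The answer depends on $\kappa=(1-\rho^2)^{-1/2}$, where $\rho<1$ is the multiple correlation of the intercept with the slopes, as defined in Section~\ref{s:setup}. Section~\ref{s:regression} shows that for $\rho=0$ and given eigenvalues, correlation among the slopes never lowers the optimal value of the criterion and raises it by at most the sharp factor $e^{1/e}$. The sharp factor is also found for every other $\rho$. Section~\ref{s:diagonal} shows that the diagonal bound always lies within a factor $O(\kappa/(1+\log\kappa))$ of the optimum, and constructs designs with the corresponding efficiency. Section~\ref{s:lower} contains the matching lower bounds. This order is attained by an explicit example, and unless $\mathrm P=\mathrm{NP}$ it cannot be improved, as $\kappa\to\infty$, by any bound or design that is computable in polynomial time. Section~\ref{s:discussion} lists what remains open.

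\section{General setup}\label{s:setup}

Let $\X=[-1,1]^K$, $p=K+1$ and $f(x)=(1,x_1,\dots,x_K)^\top$. We observe independent responses $Y_i=f(x_i)^\top b_i$ at settings $x_i\in\X$. The coefficients $b_i$ have an unknown common mean and a known dispersion matrix
\[
D=\begin{pmatrix}d_0&d^\top\\ d&D_1\end{pmatrix}\succeq0 .
\]
As in \cite{GHRS}, the observational error is counted as part of the intercept. The variance function is $\sigma^2(x)=f(x)^\top Df(x)$. Throughout we assume that
\[
\sigma_*^2:=\min_{x\in\RR^K}\sigma^2(x)>0,
\]
which holds whenever the observational error has positive variance. The block $D_1$ may be singular. The multiple correlation $\rho$ is given by $\sigma_*^2=d_0(1-\rho^2)$, and we put
\[
\kappa=\frac{\sigma(0)}{\sigma_*}=\frac1{\sqrt{1-\rho^2}},\qquad
\Lambda(\kappa)=\frac{\kappa}{1+\log\kappa}.
\]
The function $\Lambda$ is increasing on $[1,\infty)$. The case $d=0$, which contains the model of \cite{GHRS}, is the case $\kappa=1$.

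A design $\xi$ is a finitely supported probability measure on $\X$, with information matrix $M(\xi)=\sum_x\xi(x)f(x)f(x)^\top/\sigma^2(x)$. Rows and columns are numbered from $0$ to $K$. We write $\phi(M)=(\det M)^{1/p}$ and $\Phi(D)=\max_\xi\phi(M(\xi))$. The \emph{efficiency} of $\xi$ is $\phi(M(\xi))/\Phi(D)$. Let $\Gamma(\xi)=pD-M(\xi)^{-1}$.

\begin{thm}[{Kiefer--Wolfowitz, see \cite[Theorem~2.2.1]{Fedorov}}]\label{t:KW}
A design $\xi$ with non-singular information matrix is $D$-optimal if and only if $f(x)^\top\Gamma(\xi)f(x)\ge0$ on $\X$.
\end{thm}

If $\mu$ is a finitely supported probability measure on $\X$ with mean $m$ and covariance matrix $C$, then the design proportional to $\sigma^2\mu$ has the information matrix
\begin{equation}\label{eq:MmC}
M(m,C)=\frac{1}{\sigma^2(m)+\tr D_1C}\begin{pmatrix}1&m^\top\\ m&C+mm^\top\end{pmatrix},
\end{equation}
with determinant $\det C/(\sigma^2(m)+\tr D_1C)^p$. Every design arises in this way.

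\begin{defn}[Diagonal bound]
A pair $(m,C)$ is \emph{admissible} if $C\succeq0$ and $C_{kk}+m_k^2\le1$ for all $k$. The \emph{diagonal bound} $\bPhi(D)$ is the maximum of $\phi(M(m,C))$ over admissible pairs. Equivalently,
\[
\bPhi(D)=\max\{\phi(M)\mid M\succeq0,\ \tr DM=1,\ M_{kk}\le M_{00}\text{ for all }k\}.
\]
\end{defn}

Clearly $\Phi\le\bPhi$. The last program is convex, its feasible matrices have entries bounded by $\sigma_*^{-2}$, and $M(0,I/2)$ is strictly feasible. For rational $D$ it can therefore be solved to any fixed relative accuracy in polynomial time by the ellipsoid method \cite{GLS}.

\begin{lemma}\label{l:diagonal}
If $\xi^*$ is $D$-optimal and $\Gamma(\xi^*)$ is diagonal, then $\Phi(D)=\bPhi(D)$.
\end{lemma}

\begin{proof}
Let $M$ be feasible and define $x\in\X$ by $x_k=(M_{kk}/M_{00})^{1/2}$. Then
\[
p-\tr M(\xi^*)^{-1}M=\tr\Gamma(\xi^*)M=M_{00}\,f(x)^\top\Gamma(\xi^*)f(x)\ge0 .
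\]
The inequality of arithmetic and geometric means (AM--GM) gives $\det M\le\det M(\xi^*)$.
\end{proof}

The lemma applies to all optimal designs characterized in \cite[Theorems~4.1 and~4.4]{GHRS}. Thus $\bPhi/\Phi$ measures what is lost when those conditions are used for a general dispersion matrix.

Below, to \emph{construct} an object means to obtain it by polynomially many arithmetic operations, comparisons, square roots and spectral decompositions over the reals. We do not analyse rounding errors in these constructions.

\section{Multiple linear regression}\label{s:regression}

Write $D_1=U\diag(\lambda_1,\dots,\lambda_K)U^\top$ with $U$ orthogonal. Let $t>0$ be the unique solution of
\begin{equation}\label{eq:t}
t+\sum_{k=1}^K(t-\lambda_k)_+=d_0,
\end{equation}
and put $\lambda_k^\circ=\max(t,\lambda_k)$. We define
\[
M^\circ=\frac1p\begin{pmatrix}t&0\\0&U\diag(\lambda_1^\circ,\dots,\lambda_K^\circ)U^\top\end{pmatrix}^{-1},
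\qquad \Phi_0(D)=\phi(M^\circ).
\]
The number $\Phi_0(D)$ depends only on $d_0$ and the eigenvalues of $D_1$. By \eqref{eq:t} we have $d_0+\sum_k\lambda_kt/\lambda_k^\circ=pt$, so that
\begin{equation}\label{eq:Scirc}
M^\circ=M(0,S^\circ),\qquad S^\circ=U\diag(t/\lambda_1^\circ,\dots,t/\lambda_K^\circ)U^\top\preceq I .
\end{equation}

\subsection{Diagonal dispersion matrix}\label{s:diagD}
This is the situation of \cite{GDHS}. For $d=0$ and $U=I$, the full factorial design with levels $\pm(t/\lambda_k^\circ)^{1/2}$ has information matrix $M^\circ$, and
\[
f(x)^\top\Gamma f(x)=\sum_k(t-\lambda_k)_+(1-x_k^2)\ge0 .
\]
Hence it is $D$-optimal, and $\Phi(D)=\Phi_0(D)$.

\subsection{Non-diagonal dispersion matrix}
Rotating the factorial design by $U$ may move its points out of the hypercube. Nevertheless the rotated information matrix can be attained. This rests on the following form of the theorem of Ball and Prodromou \cite{BP}. We include a proof because we need to construct the point. For a symmetric matrix $A$, let $\tr A_+$ be the sum of its positive eigenvalues.

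\begin{lemma}[Ball--Prodromou]\label{l:BP}
For every symmetric $K\times K$ matrix $A$ one can construct $y\in\X$ in the range of $A$ with $y^\top Ay\ge\tr A_+$.
\end{lemma}

\begin{proof}
Let $a_1\ge\dots\ge a_n$ be the positive eigenvalues, with orthonormal eigenvectors $u_j$, and put $a_{n+1}=0$. Let $V_k$ be the span of $u_1,\dots,u_k$, let $P_k$ be the orthogonal projection onto $V_k$, and set
\[
A_0=0,\qquad A_k=\sum_{j\le k}(a_j-a_{k+1})u_ju_j^\top=A_{k-1}+(a_k-a_{k+1})P_k .
\]
Starting from $y=0$, we find $y\in V_k\cap\X$ with $y^\top A_ky\ge\tr A_k$ by induction on $k$. Take the point found for $k-1$. While fewer than $k$ of its coordinates are $\pm1$, some non-zero $v\in V_k$ vanishes on these coordinates. Move to the endpoint of $(y+\RR v)\cap\X$ at which the convex function $y^\top A_{k-1}y$ is larger. This does not decrease the function, and it makes a further coordinate $\pm1$. In the end $\|y\|^2\ge k$, and so
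\[
y^\top A_ky\ge\tr A_{k-1}+(a_k-a_{k+1})k=\tr A_k .
\]
For $k=n$ this is the claim, since $A$ and $A_n$ agree on $V_n$.
\end{proof}

\begin{cor}\label{c:contraction}
Every matrix $S$ with $0\preceq S\preceq I$ is the covariance matrix of a finitely supported probability measure on $\X$ with mean zero.
\end{cor}

\begin{proof}
We have $\tr AS\le\tr A_+$ for all symmetric $A$. By Lemma~\ref{l:BP}, no hyperplane strictly separates $S$ from the compact convex hull of $\{yy^\top\mid y\in\X\}$. Hence $S$ lies in this hull. Divide each weight equally between $y$ and $-y$.
\end{proof}

Define
\[
g(\kappa)=\max_{0<\alpha\le1}\Big(\frac{\kappa^2}{\alpha}\Big)^{\alpha}
=\begin{cases}\exp(\kappa^2/e),&\kappa^2\le e,\\ \kappa^2,&\kappa^2\ge e.\end{cases}
\]

\begin{thm}\label{t:spectral}
For every $D$ with $\sigma_*>0$ there is a design $\xi^\circ$ with $M(\xi^\circ)=M^\circ$, and
\[
\Phi_0(D)\le\Phi(D)\le\bPhi(D)\le g(\kappa)\,\Phi_0(D).
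\]
For each $\kappa\ge1$, the supremum of $\Phi/\Phi_0$ over all $K$ and all $D$ with this value of $\kappa$ equals $g(\kappa)$.
\end{thm}

\begin{proof}
The design exists by \eqref{eq:Scirc} and Corollary~\ref{c:contraction}, which gives the first inequality. Applying the corollary to $U^\top SU$ in the diagonal model of Section~\ref{s:diagD}, we also obtain
\begin{equation}\label{eq:contr}
\frac{\det S}{(d_0+\tr D_1S)^p}\le\Phi_0^p\qquad\text{for }0\preceq S\preceq I .
\end{equation}
Let $(m,C)$ be admissible. Suppose that $n$ eigenvalues of $\kappa^2C$ exceed $1$, and let $S$ arise from $\kappa^2C$ by replacing them with $1$. Since $\tr C\le K$, their product is at most $(\kappa^2K/n)^n\le g(\kappa)^K$, where the empty product is $1$. From $\sigma^2(m)\ge d_0/\kappa^2$, $S\preceq\kappa^2C$ and \eqref{eq:contr} we get
\[
\det M(m,C)\le\frac{\kappa^2\det(\kappa^2C)}{(d_0+\kappa^2\tr D_1C)^p}
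\le\frac{\kappa^2g(\kappa)^K\det S}{(d_0+\tr D_1S)^p}\le g(\kappa)^p\,\Phi_0^p .
\]

For sharpness let $K$ be a power of two, let $h_1,\dots,h_K\in\{\pm1\}^K$ be mutually orthogonal, and let $1\le n<K$. For large $L$ put
\[
D_1=\frac LK\sum_{k>n}h_kh_k^\top,\qquad
\sigma^2(x)=1+(x-\delta h_K)^\top D_1(x-\delta h_K),\qquad \delta=\sqrt{\frac{\kappa^2-1}{LK}} .
\]
Then $\sigma_*=1$, $d_0=\kappa^2$ and $t=\kappa^2/(n+1)$, so
\[
\Phi_0^p=p^{-p}\,(n+1)^{n+1}\kappa^{-2(n+1)}L^{n-K}.
\]
Let $s=1/((n+1)L)$. Let $y$ be a symmetric random vector that lies in $\{\pm h_k\}$ with probability $s/K$ for each $k>n$, the remaining mass being spread equally over $\pm h_1,\dots,\pm h_n$. Its covariance matrix has the eigenvalue $s$ on $h_{n+1},\dots,h_K$, and an eigenvalue tending to $K/n$ on $h_1,\dots,h_n$. The vector $\delta h_K+(1-\delta)y$ lies in $\X$. As $L\to\infty$, formula \eqref{eq:MmC} gives
\[
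\Phi^p\ge(1+o(1))\frac{(K/n)^ns^{K-n}}{(p/(n+1))^p}
=(1+o(1))\,\kappa^{2(n+1)}(K/n)^n\,\Phi_0^p .
\]
Finally let $K\to\infty$, with $n/K$ tending to the maximizing $\alpha$ in the definition of $g$.
\end{proof}

\begin{cor}\label{c:uncorrelated}
If the intercept is uncorrelated with the slopes, then $\xi^\circ$ has efficiency at least $e^{-1/e}=0.692\ldots$ for every $K$ and every $D_1$. No larger constant has this property.
\end{cor}

\begin{proof}
Take $\kappa=1$ in Theorem~\ref{t:spectral}.
\end{proof}

\begin{remark}
For given $d_0$ and given eigenvalues of $D_1$, uncorrelated coefficients are thus least favourable. If $d=0$ and $d_0\le\min_k\lambda_k$, then $M^\circ=D^{-1}/p$ and $\xi^\circ$ is $D$-optimal. For two equi-correlated slopes this is the region of \cite[Theorem~5.1(i)]{GHRS}. The factor $(K/n)^n$ in the proof also occurs, through the same use of AM--GM, in Ivanov's bound for John ellipsoids of cube sections \cite{Ivanov}.
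\end{remark}

\section{The Diagonal Bound and the Equivalence Theorem}\label{s:diagonal}

For large $\kappa$ the centred design $\xi^\circ$ can lose a factor $\kappa^2$. Moving the centre of the design will reduce this to $\kappa$. A further logarithmic factor is gained because a point near a vertex has more room on one side than on the other.

\subsection{Off-centre sections}
For a subspace $V\subseteq\RR^K$ and a symmetric matrix $A$, let $A_V$ be the matrix of the quadratic form $A$ in an orthonormal basis of $V$. Determinants on the zero space are $1$.

\begin{lemma}\label{l:offcentre}
Let $A\succeq0$, $\dim V=n$, $T\ge1$ and $\nu=\max\{1-n/p,\,1/T\}$. One can construct at most $n+1$ points $y\in V\cap[-1,T]^K$ such that, if all of them satisfy $y^\top Ay\le1$, then
\[
\det(KA_V)\le e^{4K}(512\,\nu)^n .
\]
\end{lemma}

\begin{proof}
Let $a_1\ge\dots\ge a_n$ be the eigenvalues of $A_V$. The first point is given by Lemma~\ref{l:BP} for $A_V$, extended by zero on $V^\perp$. It yields $\sum_ka_k\le1$, and so $a_k\le1/k$.

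Fix $k$, and let $P$ be the orthogonal projection onto the span of the first $k$ eigenvectors. Put
\[
\varepsilon=\frac{k}{4K},\qquad \tau=\frac{k^2}{32\nu K^2}\le T,\qquad
J=\{j\mid P_{jj}\ge2\varepsilon\},\qquad h(y)=\|Py\|^2-\varepsilon\|y\|^2 .
\]
From $k=\tr P\le|J|+2\varepsilon K$ we get $|J|\ge k/2$.

We construct one point for this $k$. Start at $y=0$, and let $F$ denote the current set of indices $j\in J$ with $-1<y_j<T$. Suppose that some $v\in V$ is supported in $F$ and satisfies $\sum_jv_j=0$ and $h(v)>0$. Then $h$ is convex on $(y+\RR v)\cap[-1,T]^K$, and we move to the endpoint at which $h$ is larger. Each such step shrinks $F$. When no step is possible, we have $h(y)\ge0$ and $\sum_{j\in J}y_j=0$. Moreover, $h$ is non-positive on a subspace of $\RR^F$ of codimension at most $K-n+1\le2\nu K$. The principal submatrix $(P-\varepsilon I)_{FF}$ therefore has at most $2\nu K$ positive eigenvalues, each at most $1$. Its trace is at least $\varepsilon|F|$. Hence $|F|\le2\nu K/\varepsilon$, which means $\tau|F|\le k/4$.

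Assume $\tau\ge1$. The product $(y_j+1)(y_j-\tau)$ is non-negative for $j\in J\setminus F$, and it is at least $-(\tau+1)^2/4\ge-\tau^2$ for $j\in F$. Summing over $J$ gives
\[
\|y\|^2\ge\tau|J|-\tau^2|F|\ge\tau k/4 .
\]
Since $y\in V$ and $h(y)\ge0$, it follows that
\[
1\ge y^\top Ay\ge a_k\|Py\|^2\ge a_k\,\varepsilon\tau k/4 .
\]
If $\tau<1$, the inequality $a_k\,\varepsilon\tau k/4\le1$ already follows from $a_k\le1/k$. In both cases $Ka_k\le512\,\nu\,(K/k)^4$. Multiply over $k$ and use $K^n/n!\le e^K$.
\end{proof}

\subsection{Efficiency from few test points}
By the next lemma, the condition of the equivalence theorem need only be checked approximately, and at $K+4$ points.

\begin{lemma}\label{l:test}
There is an absolute constant $c_1$ with the following property. Let $(m,C)$ be admissible with $C\succ0$, and let $\xi$ be a design with $M(\xi)\succ0$. One can construct at most $K+4$ points $x\in\X$ such that, if all of them satisfy
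\begin{equation}\label{eq:test}
f(x)^\top M(\xi)^{-1}f(x)\le2p\,\sigma^2(x),
\end{equation}
then $\phi(M(m,C))\le c_1\Lambda(\kappa)\,\phi(M(\xi))$.
\end{lemma}

\begin{proof}
After changing signs of coordinates and rescaling $D$, we may assume that $m_k\le0$ for all $k$ and that $\sigma^2(m)+\tr D_1C=1$. Then $\det M(m,C)=\det C$, $\sigma(m)\le1$ and $\sigma(0)\le\kappa$. Put
\[
\vartheta=1-\frac1\kappa,\qquad z=\vartheta m,\qquad T=\kappa^{1/4},
\]
and let $W$ be the diagonal matrix with $W_{kk}=((1-m_k^2)/\kappa)^{1/2}>0$. Since $\sigma$ is convex, $\sigma(z)\le2$. We have
\[
(1-\vartheta|m_k|)^2\ge(1-\vartheta^2)(1-m_k^2)\ge W_{kk}^2
\qquad\text{and}\qquad TW_{kk}\le1 .
\]
Therefore $z+Wy\in\X$ for all $y\in[-1,T]^K$.

Let $H=M(\xi)^{-1}/(2p)$, with lower right $K\times K$ block $H_1$, and set
\[
\tilde H=WH_1W,\qquad \tilde D=WD_1W,\qquad \tilde C=W^{-1}CW^{-1}.
\]
Then $\tr\tilde C\le\kappa K$ and $\tr\tilde D\tilde C\le1$. Let $V$ be the span of the eigenvectors of $\tilde D$ with eigenvalue at most $1/(KT^2)$. Write $n=\dim V$ and $r=K-n$, and use the subscript $\perp$ for $V^\perp$. The test points are
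\begin{itemize}
\item[(i)] the point $z$,
\item[(ii)] the points $z+Wy$, with $y$ from Lemma~\ref{l:offcentre} for $A=\tilde H/25$,
\item[(iii)] the points $z\pm Wy$, with $y$ from Lemma~\ref{l:BP} for $A=\tilde H-\tilde D$.
\end{itemize}
Assume that $f^\top Hf\le\sigma^2$ at all of them. By (i) and the Schur complement formula,
\begin{equation}\label{eq:schur}
\det H=\det H_1\cdot\min_{x\in\RR^K}f(x)^\top Hf(x)\le4\det H_1 .
\end{equation}

For the points in (ii) we have $y^\top\tilde Dy\le1$, so $\sigma(z+Wy)\le3$. The triangle inequality for the norm defined by $H$ gives $(y^\top\tilde Hy)^{1/2}\le\sigma(z+Wy)+\sigma(z)\le5$. Lemma~\ref{l:offcentre} and AM--GM now yield
\begin{equation}\label{eq:V}
\det(K\tilde H_V)\le e^{4K}(25\cdot512\,\nu)^n,\qquad \det\tilde C_V\le(\kappa K/n)^n .
\end{equation}

Averaging over the two points in (iii) gives $\tr(\tilde H-\tilde D)_+\le\sigma^2(z)\le4$. Let $S$ be equal to $(KT^2\tilde D_\perp)^{-1}$ on $V^\perp$ and to zero on $V$. Then $0\preceq S\preceq I$, and so $\tr\tilde HS\le4+\tr\tilde DS\le5$. Also $\tr\tilde D_\perp\tilde C_\perp\le1$, because $V$ is invariant under $\tilde D$. By AM--GM,
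\begin{equation}\label{eq:Vperp}
\det(\tilde H_\perp\tilde D_\perp^{-1})\le(5T^2K/r)^r,\qquad
\det(K\tilde D_\perp\tilde C_\perp)\le(K/r)^r .
\end{equation}

Fischer's inequality states that $\det A\le\det A_V\det A_\perp$ for $A\succeq0$. We apply it to $\tilde H$ and $\tilde C$, multiply the four bounds in \eqref{eq:V} and \eqref{eq:Vperp}, and use $(K/j)^j\le e^K$ and $p^pK^{-K}\le e^p$. With \eqref{eq:schur} this gives, for an absolute constant $c$,
\[
\frac{\det M(m,C)}{\det M(\xi)}=(2p)^p\det H\det C
\le\frac{4(2p)^p}{K^K}\det(K\tilde H)\det\tilde C\le c^p\,\nu^n\kappa^{\,n+r/2}.
\]
Put $\alpha=1-n/p\in(0,1]$, so that $\nu=\max\{\alpha,\kappa^{-1/4}\}$. Then $n+r/2\le p(1-\alpha/2)$ and $\nu^{n/p}\le\nu\alpha^{-\alpha}\le2\nu$. Taking $p$-th roots,
\[
\frac{\phi(M(m,C))}{\phi(M(\xi))}\le2c\,\kappa\max\{\alpha\kappa^{-\alpha/2},\kappa^{-1/4}\}\le4c\,\Lambda(\kappa).
\]
The last step uses $\alpha(1+\ell)e^{-\alpha\ell/2}\le1+2/e<2$ and $(1+\ell)e^{-\ell/4}\le4e^{-3/4}<2$ for $\ell=\log\kappa\ge0$.
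\end{proof}

\begin{thm}\label{t:upper}
For every $K$ and every $D$ with $\sigma_*>0$,
\[
\Phi(D)\le\bPhi(D)\le c_1\frac{\kappa}{1+\log\kappa}\,\Phi(D).
\]
\end{thm}

\begin{proof}
By Theorem~\ref{t:KW}, a $D$-optimal design satisfies \eqref{eq:test} on all of $\X$. Apply Lemma~\ref{l:test} to this design and to a pair $(m,C)$ that attains $\bPhi(D)$.
\end{proof}

\begin{cor}\label{c:algorithm}
For rational $D$ with $\sigma_*>0$ one can construct, in the sense of Section~\ref{s:setup}, a design of efficiency at least $1/(2c_1\Lambda(\kappa))$.
\end{cor}

\begin{proof}
Find an admissible pair with $\phi(M(m,C))\ge\bPhi/2$. Start with the design obtained in \eqref{eq:MmC} from the uniform measure on the unit coordinate vectors and their negatives. Its criterion value is at least $1/(K\tr D)$. As long as a test point $x$ of the current design $\xi$ violates \eqref{eq:test}, give $x$ the additional weight $a=1/(2p)$ and multiply the old weights by $1-a$. This is a step of the Fedorov--Wynn algorithm \cite{Fedorov}. It multiplies the determinant by at least
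\[
(1-a)^{p-1}(1-a+2pa)\ge\tfrac74e^{-1/2}>1.06 .
\]
Since $\Phi\le\sigma_*^{-2}$, the process stops after $O(p\log(K\tr D/\sigma_*^2))$ steps, which is polynomial in the length of the input. Lemma~\ref{l:test} applies to the final design.
\end{proof}

\section{Lower Bounds}\label{s:lower}

We first give two examples for the diagonal bound, and then turn to arbitrary methods.

\subsection{The case $\rho=0$}
Here Theorem~\ref{t:spectral} gives $\bPhi/\Phi\le e^{1/e}=1.444\ldots$, and little can be gained.

\begin{thm}\label{t:dodecahedron}
The supremum of $\bPhi/\Phi$ over all $K$ and all $D$ with $\rho=0$ and homoscedastic slopes is at least $(5-2\sqrt5)^{-1/2}=1.376\ldots$
\end{thm}

\begin{proof}
Put $\omega=5-2\sqrt5$. The regular dodecahedron with inradius $1$ has squared circumradius $3\omega$. It is given by inequalities $|v_i^\top u|\le1$ with six unit vectors satisfying $\sum_iv_iv_i^\top=2I_3$. Let $V\subset\RR^K$ be a direct sum of copies of $\{(v_i^\top u)_{i\le6}\mid u\in\RR^3\}$, and let $n=\dim V=K/2$. The orthogonal projection $P$ onto $V$ has all diagonal entries equal to $1/2$, and $\|x\|^2\le2\omega n$ on $V\cap\X$.

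Take $d_0=1$, $d=0$ and $D_1=L(I-P)$ with $L\ge1$. Let $\mu$ correspond to an optimal design as in \eqref{eq:MmC}, and put $a=\frac1n\int\|Px\|^2d\mu$ and $s=\frac1n\int\|x-Px\|^2d\mu$. Then $a+s\le2$. By AM--GM, and since the pair $(0,(2-s)P+s(I-P))$ is admissible,
\[
\Phi^p\le\frac{a^ns^n}{(1+nLs)^p},\qquad \bPhi^p\ge\frac{(2-s)^ns^n}{(1+nLs)^p}.
\]
As $\Phi^p\ge\Phi_0^p\ge p^{-p}L^{-n}$ and $p=2n+1$, the first inequality shows that $Ls$ stays bounded for $L\to\infty$. Thus $s\to0$, every weak limit point of the measures $\mu$ is supported in $V\cap\X$, and $\limsup a\le2\omega$. Hence $\liminf\bPhi/\Phi\ge\omega^{-n/p}$. Now let the number of copies tend to infinity.
\end{proof}

\subsection{The case $\rho\to1$}
From now on we also use the coordinates $w=(\one+x)/2\in[0,1]^K$, where $\one$ is the vector of ones.

\begin{lemma}\label{l:trace}
If $\sigma(x)\ge1/R$ and $\|w\|^2\le\gamma K\sigma^2(x)$ on $\X$, then $\Phi^p\le R^2(4\gamma)^K$.
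\end{lemma}

\begin{proof}
Replacing $f(x)$ by $(1,w^\top)^\top$ divides $\det M(\xi)$ by $4^K$. In the new matrix the first diagonal entry is at most $R^2$, and the others have sum at most $\gamma K$. Apply Hadamard's inequality and AM--GM.
\end{proof}

For $\kappa_0\ge2$ let $q(\kappa_0)$ be the largest integer $q$ with $q2^q\le\kappa_0$. Since $\kappa_0<(q+1)2^{q+1}$ and $q\le\log_2\kappa_0$, we have
\begin{equation}\label{eq:q}
2^{q(\kappa_0)}\ge\Lambda(\kappa_0)/3 .
\end{equation}

\begin{thm}\label{t:example}
For every $\kappa_0\ge2$ there are $K$ and a matrix $D$ with $\kappa\le\kappa_0$, invariant under permutations of the factors, such that $\bPhi(D)\ge\frac1{36}\Lambda(\kappa_0)\,\Phi(D)$.
\end{thm}

\begin{proof}
Let $K=q(\kappa_0)$, $R=2^K$ and $\sigma^2(x)=R^{-2}+(\one^\top w)^2$. Then $\kappa^2=1+K^2R^2/4\le\kappa_0^2$. Lemma~\ref{l:trace} with $\gamma=1/K$ gives $\Phi^p\le R^2(4/K)^K$. With $\delta=1/(KR)$, put
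\[
m=(2\delta-1)\one,\qquad C=4\delta\Big(I-\frac1K\one\one^\top\Big)+4\delta^2\one\one^\top .
\]
This pair is admissible because $2\delta\le1/K$. We have $\sigma^2(m)+\tr D_1C=3R^{-2}$ and $\det C=(4/K)^KR^{-p}$, so $\bPhi^p\ge(4/K)^K(R/3)^p$. Since $R^{2/p}\le4$, it follows that $\bPhi/\Phi\ge R/12$. Now use \eqref{eq:q}.
\end{proof}

\subsection{Arbitrary polynomial-time methods}
One could hope to remove the gap in Theorem~\ref{t:example} by using further inequalities that hold on the hypercube. The next theorem shows that this cannot change the order of the worst case, as long as the resulting bound is computable in polynomial time and $\mathrm P\ne\mathrm{NP}$.

We use the following theorem of H{\aa}stad \cite{Hastad}. Consider finite systems of equations $u_iu_ju_k=b$ in unknowns $u\in\{\pm1\}^N$, where $i,j,k$ are distinct and $b=\pm1$. For every fixed $\eta\in(0,1/4)$ it is NP-hard to distinguish between the cases
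\begin{itemize}
\item[(Y)] some $u$ satisfies at least a fraction $1-\eta$ of the equations,
\item[(N)] no $u$ satisfies more than a fraction $1/2+\eta$ of the equations.
\end{itemize}

\begin{thm}\label{t:hard}
Fix an integer $q\ge37$. Given a rational dispersion matrix $D$ with $\kappa\le q2^q$, it is NP-hard to distinguish between $\Phi(D)\le32/q$ and $\Phi(D)\ge2^{q-31}/q$.
\end{thm}

\begin{proof}
Put $R=2^q$ and $\eta=R^{-16}$, and note that $3q^2\le R^2$. Let $\mathcal E$ be a system as above, with every equation listed in all six orders of its unknowns.

\emph{The dispersion matrix.} For an equation $e=(i,j,k,b)$ define an index $v_e$ and a sign $s_e$ on $\FF_2^2$ by
\[
\begin{array}{c|cccc}
 &00&10&01&11\\\hline
v_e&0&i&j&k\\
s_e&1&1&1&b
\end{array}
\]
If $u$ satisfies $e$ and $u_0:=1$, then $s_e(\cdot)\,u_{v_e(\cdot)}$ is a character of $\FF_2^2$.

We now form a direct sum in the spirit of \cite{Chan}. Let $\Pi$ be the set of the $\binom q2$ coordinate projections $\FF_2^q\to\FF_2^2$. For a tuple of equations $\mathbf e=(e_\pi)\in\mathcal E^\Pi$ and for $\alpha\in\FF_2^q$, put
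\[
v(\mathbf e,\alpha)=\big(v_{e_\pi}(\pi\alpha)\big)_{\pi\in\Pi},\qquad
s(\mathbf e,\alpha)=\prod_{\pi\in\Pi}s_{e_\pi}(\pi\alpha).
\]
Let $\Omega=\mathcal E^\Pi\times\FF_2^q$, and let $\EE$ denote the average over $\Omega$. Every $y\in\RR^\Omega$ has a Fourier expansion $y(\mathbf e,a)=\sum_\alpha\hat y(\mathbf e,\alpha)(-1)^{a\cdot\alpha}$. Define the subspace
\[
\mathcal V=\{y\in\RR^\Omega\mid s(\mathbf e,\alpha)\,\hat y(\mathbf e,\alpha)\text{ depends only on }\alpha\text{ and }v(\mathbf e,\alpha)\}.
\]
It contains the constants and is invariant under the shifts $a\mapsto a+a'$. Its elements satisfy $\hat y(\mathbf e,0)=\EE y$ for all $\mathbf e$. By Parseval's identity, the orthogonal projection $P$ onto $\mathcal V$ averages $s(\mathbf e,\alpha)\hat y(\mathbf e,\alpha)$, for each $\alpha$, over the tuples with the same value of $v(\mathbf e,\alpha)$.

We take $K=q|\Omega|$ factors, indexed by $\Omega\times\{1,\dots,q\}$. For $w\in[0,1]^K$ let $y(\mathbf e,a)=\sum_{i=1}^qw(\mathbf e,a,i)$ be the vector of block sums, and define $D$ by
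\begin{equation}\label{eq:hardsigma}
\sigma^2(x)=R^{-2}+(\EE y)^2+R^{12}\,\EE(y-Py)^2 .
\end{equation}
For fixed $q$ this matrix is rational and computable in polynomial time. We have $\sigma_*=1/R$, and $y\equiv q/2$ at $x=0$. Hence $\kappa^2=1+q^2R^2/4\le q^2R^2$.

\emph{Case} (N). Let $B(u,u',u'')$ be the average of $b\,u_iu'_ju''_k$ over $\mathcal E$. This trilinear form is symmetric. The polynomial $Q(u)=B(u,u,u)$ is odd and multilinear, so (N) gives $|Q|\le2\eta$ on $[-1,1]^N$. From the polarization identity
\[
48\,B(u,u',u'')=\sum_{\epsilon\in\{\pm1\}^3}\epsilon_1\epsilon_2\epsilon_3\,Q(\epsilon_1u+\epsilon_2u'+\epsilon_3u'')
\]
we get $|B|\le9\eta$ for arguments in $[-1,1]^N$.

Fix $x\in\X$ and write $\sigma=\sigma(x)$, $\bar y=\EE y$ and $z=Py$. Since $0\le y\le q$, we have $|\hat z|\le q$ and $|z|\le qR$. Consider
\[
\EE z^3=\sum_{\alpha+\alpha'+\alpha''=0}\EE\big[\hat z(\mathbf e,\alpha)\,\hat z(\mathbf e,\alpha')\,\hat z(\mathbf e,\alpha'')\big].
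\]
The terms in which one of the indices is zero add up to $\bar y^3+3\bar y(\EE z^2-\bar y^2)\le3\bar y\,\EE y^2$. In every other term $\alpha$ and $\alpha'$ are linearly independent. Then some $\pi\in\Pi$ maps $\alpha,\alpha',\alpha''$ onto the three non-zero elements of $\FF_2^2$. Fix all equations of $\mathbf e$ except $e_\pi$. Because $z\in\mathcal V$, the average over $e_\pi$ is a value of $B$ at three vectors in $[-q,q]^N$. There are at most $R^2$ such terms, so
\[
\EE z^3\le3\bar y\,\EE y^2+9\eta q^3R^2 .
\]
By \eqref{eq:hardsigma} we have $\bar y\le\sigma$, $1/R\le\sigma$ and $\EE|y-z|\le R^{-6}\sigma$. Therefore $9\eta q^3R^2\le\sigma^3$ and
\[
|\EE y^3-\EE z^3|\le3q^2R^2\,\EE|y-z|\le R^{-2}\sigma\le\sigma^3 .
\]
As $y\ge0$, the Cauchy--Schwarz inequality gives
\[
(\EE y^2)^2\le\bar y\,\EE y^3\le3\sigma^2\,\EE y^2+2\sigma^4,
\]
and hence $\EE y^2\le4\sigma^2$. It follows that $\|w\|^2\le|\Omega|\,\EE y^2\le(4/q)K\sigma^2$. Lemma~\ref{l:trace} and $qR^2\le2^p$ now give $\Phi^p\le R^2(16/q)^K\le(32/q)^p$.

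\emph{Case} (Y). Let $u$ be as in (Y), and define $y^\circ\in\mathcal V$ by
\[
\widehat{y^\circ}(\mathbf e,\alpha)=\frac1R\prod_{\pi\in\Pi}s_{e_\pi}(\pi\alpha)\,u_{v_{e_\pi}(\pi\alpha)} .
\]
Then $|y^\circ|\le1$. If $u$ satisfies all equations in $\mathbf e$, the product is a character of $\FF_2^q$, and $y^\circ(\mathbf e,\cdot)$ is the indicator function of a single point $a_{\mathbf e}$. The other tuples form a fraction at most $\binom q2\eta$, and for them we set $a_{\mathbf e}=0$.

Choose $a'\in\FF_2^q$, and $i_{\mathbf e}\in\{1,\dots,q\}$ for every $\mathbf e$, independently and uniformly. Let $w$ be $1$ at the positions $(\mathbf e,a_{\mathbf e}+a',i_{\mathbf e})$ and $0$ elsewhere, and let the design $\xi_1$ be the distribution of the corresponding vertex $x$. At each of its support points $\EE y=1/R$, and comparison with the shift of $y^\circ$ by $a'$ shows that
\[
\EE(y-Py)^2\le4\binom q2\eta\le R^{-14}.
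\]
So $\sigma^2\le3R^{-2}$ on the support of $\xi_1$.

Let $Z$ be the orthogonal projection of $\RR^p$ onto the vectors whose intercept coordinate and block sums all vanish. Its kernel has dimension $|\Omega|+1\le2p/q$. Given $a'$, the blocks of $x$ are independent. A block $(\mathbf e,a)$ with $a=a_{\mathbf e}+a'$ has conditional covariance matrix $\frac4q(I-\frac1q\one\one^\top)$, and each block is of this kind with probability $1/R$. A second moment matrix dominates the expected conditional covariance matrix, so
\[
M(\xi_1)\succeq\frac{R^2}{3}\cdot\frac4{qR}\,Z\succeq\frac Rq\,Z .
\]
On all of $\X$ we have $\sigma^2\le3q^2R^{12}\le R^{14}$. The uniform design $\xi_2$ on the vertices therefore satisfies $M(\xi_2)\succeq R^{-14}I$. Thus
\[
M\Big(\frac{\xi_1+\xi_2}2\Big)\succeq\frac R{2q}\big(Z+R^{-15}(I-Z)\big),
\]
which gives $\Phi\ge\frac R{2q}R^{-30/q}=2^{q-31}/q$.
\end{proof}

\begin{cor}\label{c:hard}
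Assume $\mathrm P\neq\mathrm{NP}$ and fix $\kappa_0\ge37\cdot2^{37}$. No polynomial-time algorithm returns, for every rational $D$ with $\kappa\le\kappa_0$,
\begin{itemize}
\item[(i)] a number between $\Phi(D)$ and $2^{-38}\Lambda(\kappa_0)\,\Phi(D)$, or
\item[(ii)] a design, listed by rational points and weights, of efficiency at least $2^{38}/\Lambda(\kappa_0)$.
\end{itemize}
\end{cor}

\begin{proof}
For $q=q(\kappa_0)$, the two thresholds in Theorem~\ref{t:hard} differ by the factor $2^{q-36}$, which exceeds $2^{-38}\Lambda(\kappa_0)$ by \eqref{eq:q}. The number in (i) would therefore separate the two cases, and so would the determinant of the information matrix of the design in (ii).
\end{proof}

\section{Discussion}\label{s:discussion}

The two structural assumptions of \cite{GHRS} turn out to play different roles. Dropping the equi-correlation of the slopes costs only a constant. As long as the intercept is uncorrelated with the slopes, the explicit matrix $M^\circ$ is attainable, and the diagonal bound certifies that it is at least $69\%$ efficient. If the intercept may be arbitrarily correlated with the slopes, no constant efficiency can be guaranteed in polynomial time unless $\mathrm P=\mathrm{NP}$.

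Between these extremes, Theorem~\ref{t:upper} and Corollary~\ref{c:hard} determine the rate. If $\mathrm P\ne\mathrm{NP}$ and the multiple correlation is at most $\rho$, the best factor within which $\Phi(D)$ can be computed in polynomial time is of order
\[
\frac{1}{\sqrt{1-\rho^2}\,\log\frac{1}{1-\rho^2}}\qquad(\rho\to1).
\]
The diagonal bound already achieves this order.

We have not tried to optimize the constants in these two results, and Corollary~\ref{c:hard} says nothing about moderate correlations. In that range Theorem~\ref{t:spectral} is the useful statement. For example, it guarantees an efficiency above $0.61$ whenever $\rho\le1/2$. Two questions remain for $\rho=0$. The first is the exact supremum of $\bPhi/\Phi$, which lies between $1.376$ and $1.445$. The second is whether designs of efficiency $1-\varepsilon$ can then be found in polynomial time for every fixed $\varepsilon>0$.

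\begin{thebibliography}{99}

\bibitem{BP}
K.~Ball and M.~Prodromou.
A sharp combinatorial version of Vaaler's theorem.
\emph{Bull. Lond. Math. Soc.}, 41:853--858, 2009.

\bibitem{BEFB}
S.~Boyd, L.~El~Ghaoui, E.~Feron, and V.~Balakrishnan.
\emph{Linear Matrix Inequalities in System and Control Theory}.
SIAM, Philadelphia, 1994.

\bibitem{Chan}
S.~O. Chan.
Approximation resistance from pairwise-independent subgroups.
\emph{J. ACM}, 63:Art.~27, 2016.

\bibitem{Fedorov}
V.~V. Fedorov.
\emph{Theory of Optimal Experiments}.
Academic Press, New York, 1972.

\bibitem{GDHS}
U.~Gra{\ss}hoff, A.~Doebler, H.~Holling, and R.~Schwabe.
Optimal design for linear regression models in the presence of heteroscedasticity caused by random coefficients.
\emph{J. Statist. Plann. Inference}, 142:1108--1113, 2012.

\bibitem{GHRS}
U.~Gra{\ss}hoff, H.~Holling, F.~R\"ottger, and R.~Schwabe.
Optimality regions for designs in multiple linear regression models with correlated random coefficients.
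arXiv:1911.05538, 2019.

\bibitem{GLS}
M.~Gr\"otschel, L.~Lov\'asz, and A.~Schrijver.
\emph{Geometric Algorithms and Combinatorial Optimization}.
Springer, Berlin, 1988.

\bibitem{Hastad}
J.~H{\aa}stad.
Some optimal inapproximability results.
\emph{J. ACM}, 48:798--859, 2001.

\bibitem{Ivanov}
G.~Ivanov.
On the volume of the John--L\"owner ellipsoid.
arXiv:1707.04442, 2017.

\bibitem{MH}
A.~Mittal and G.~A. Hanasusanto.
Finding minimum volume circumscribing ellipsoids using generalized copositive programming.
arXiv:1807.07507, 2018.

\bibitem{NRT}
A.~Nemirovski, C.~Roos, and T.~Terlaky.
On maximization of quadratic form over intersection of ellipsoids with common center.
\emph{Math. Program.}, 86:463--473, 1999.

\bibitem{Pillai}
A.~Pillai, G.~Ponte, M.~Fampa, J.~Lee, M.~Singh, and W.~Xie.
Computing experiment-constrained D-optimal designs.
arXiv:2411.01405, 2024.

\end{thebibliography}

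\end{document}
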